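# The Cost of Recounting the Survivors in Sequential Screening with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

Sequential screening is used to find, among $B$ simulated systems, the one whose mean has a given rank, such as the bootstrapped input model that determines a percentile. A natural way to speed it up is to keep all replications and recompute the Bonferroni correction from the number of survivors. We ask whether this preserves the nominal error probability $\alpha$ for paired $t$ comparisons of jointly normal outputs with arbitrary means and covariance. It does not. Suppose the first two iterations use $n_1$ and $n_2$ cumulative replications, with $n_1<n_2\le 2n_1-2$. Then for every rank, every large $B$ and all sufficiently small $\alpha$, the worst-case error exceeds $B^{\gamma}\alpha$, where $\gamma>0$ is an absolute constant. If instead the number of replications at least doubles at every iteration, the inflation as $\alpha\to0$ is at most logarithmic in $B$, and there is none when the target is the best system. If the first-iteration variance estimates are retained, then at any fixed $\alpha$ the worst-case error exceeds $1/2$ for large $B$. The counterexamples come from Kakeya-type sets.

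Categories and Subject Descriptors: I.6.6 [**Simulation and Modeling**]; G.3 [**Probability and Statistics**]

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Ranking and selection, two-sided screening, common random numbers, Bonferroni correction, Kakeya sets

## 1. INTRODUCTION

When input models are estimated from data, the mean response of a simulation is uncertain. A standard way to measure this uncertainty is to draw $B$ bootstrapped input models and report an order statistic of their mean responses. Each response must be estimated by simulation, and most of the samples are far from the one that matters.

Yi and Xie [2017] therefore proposed a sequential two-sided screen with common random numbers (CRN). Each iteration compares the surviving samples by paired $t$ tests and discards those that cannot have the target rank. All earlier replications are kept, and the significance level is divided by the number of *surviving* competitors rather than by $B-1$. We call this last step *recounting*. *We ask what recounting does to the probability of losing the target.*

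Yi and Xie prove that a single iteration has its nominal level. They state that the whole screen does too, by the Bonferroni inequality over iterations. However, a later iteration tests a set that was chosen using some of the same data, so the single-iteration result does not apply to it.

Earlier ranking and selection procedures avoid this dependence. Nelson et al. [2001] keep the first-stage data, but compute the second-stage constant from the original number of systems. Boesel et al. [2003] let the constant depend on the number of survivors, but restart with fresh data. Multistage screening with CRN and geometrically growing sample sizes was developed by Lesnevski et al. [2007].

In multiple testing, recounting is valid in several settings. In step-down tests the count never falls below the number of true hypotheses before an error is made [Holm 1979; Bartroff and Lai 2010]. Guo and Romano [2017] select with statistics that are independent of the null test statistics. Zrnic and Fithian [2024] count a deliberately enlarged set of plausible candidates. None of these arguments covers the screen above, where every comparison of an inferior sample with the target is a true hypothesis and the purpose is to remove such samples.

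One might still expect recounting to be harmless. A sample is discarded only on strong evidence, so a competitor close enough to threaten the target should survive and be counted. Under CRN this reasoning fails. The unusually small sample variance that produces a false comparison can also remove most of the other competitors one iteration earlier. We know of no earlier result that measures this effect or says when it occurs.

Our contributions, for jointly normal outputs, are as follows.

1. If $n_1<n_2\le2n_1-2$, then for every target rank and all large $B$, the worst-case error is inflated by at least a fixed power of $B$ as $\alpha\to0$. No constant or logarithmic adjustment of the count repairs this. With two iterations, the stated guarantee already fails for four samples.
2. If the number of replications at least doubles at every iteration, the inflation as $\alpha\to0$ is $O(\log B)$. There is no inflation when the target is the largest or smallest mean. For those two targets we also bound the inflation by $2\sqrt B$ under any increasing schedule, and give a count independent of $B$ that removes it.
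3. If the variance estimates of the first iteration are retained, the guarantee fails at every fixed level. When no replications are added, the worst-case error tends to one as $B$ grows.

The first two results concern $\alpha\to0$ with $B$ fixed. They do not decide whether the procedure of Yi and Xie fails at a conventional level such as $0.01$.

Section 2 states the problem and Section 3 gives the results. Section 4 works through a small example, and Section 5 concludes. The Appendix contains the proofs.

## 2. PROBLEM DESCRIPTION AND APPROACH

We condition on the $B$ bootstrapped samples. The output vectors $(Y_{1h},\ldots,Y_{Bh})$ of replications $h=1,2,\ldots$ are i.i.d. $\mathrm N(\mu,\Sigma)$, with $\mu$ and $\Sigma$ unknown and arbitrary. The target is the sample $[k]$ with the $k$th smallest mean. Ties are broken in a fixed way.

The screen has $M\ge2$ iterations with cumulative sample sizes $2\le n_1<\cdots<n_M$. Put $\nu_\ell=n_\ell-1$ and $a=\alpha/M$. When there are $m+1$ survivors, iteration $\ell$ uses the Student quantile
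$$t_\ell(m)\equiv t_{\nu_\ell,\,1-a/\psi(m)},$$
where the *divisor* $\psi\ge1$ is nondecreasing. Yi and Xie take $\psi(m)=m$ and $n_\ell=n_1R^{\ell-1}$ for a growth factor $R$.

(1) Let $I_0=\{1,\ldots,B\}$ and $I_0^L=I_0^U=\emptyset$.

(2) For $\ell=1,\ldots,M$, do the following, leaving the sets unchanged once only one sample survives.

- (a) Compute the sample means $\bar Y_i$ and the sample standard deviations $S_{ij}$ of the paired differences from all $n_\ell$ replications. For $i,j\in I_{\ell-1}$, say that $i$ *beats* $j$ if
$$\bar Y_i-\bar Y_j>t_\ell(|I_{\ell-1}|-1)\,S_{ij}/\sqrt{n_\ell}.$$
- (b) Move a survivor to $I^L_\ell$ if at least $B-k+1-|I^U_{\ell-1}|$ survivors beat it. Move it to $I^U_\ell$ if it beats at least $k-|I^L_{\ell-1}|$ survivors. Earlier members of these two sets stay there, and the remaining samples form $I_\ell$.

The worst-case error and its *inflation factors* are
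$$\mathrm{Err}(\alpha)\equiv\sup_{\mu,\Sigma}\Pr([k]\notin I_M),\qquad
\underline\Lambda\equiv\liminf_{\alpha\to0}\frac{\mathrm{Err}(\alpha)}{\alpha},\qquad
\overline\Lambda\equiv\limsup_{\alpha\to0}\frac{\mathrm{Err}(\alpha)}{\alpha}.$$
The nominal guarantee is $\mathrm{Err}(\alpha)\le\alpha$.

Our approach is geometric. Write $Y_{ih}=\mu_i+\langle x_i,Z_h\rangle$, where the $Z_h$ are i.i.d. standard normal vectors. For a vector $v$, let $\bar z_\ell(v)$ be the sample mean of $\langle v,Z_1\rangle,\ldots,\langle v,Z_{n_\ell}\rangle$, and let $s_\ell(v)$ be its estimated standard error. Then $i$ beats $j$ when
$$\mu_i-\mu_j+\bar z_\ell(x_i-x_j)>t_\ell(m)\,s_\ell(x_i-x_j).\tag{1}$$
Since $s_\ell$ is a seminorm, this relation is transitive for fixed $\ell$ and $m$. For fixed $B$ and $a\to0$, all critical values of iteration $\ell$ have the order
$$\tau_\ell\equiv a^{-1/\nu_\ell}.$$

A false win at iteration 2 occurs when $s_2$ is unusually small in one direction. Then $s_1$ is also small in that direction. At iteration 1, nearby samples on a common line parallel to it can then be told apart, even if their means are almost equal. *Thus the number of survivors is governed by a projection of the points $x_i$ along the direction of the error.*

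## 3. THE ERROR PROBABILITY OF RECOUNTED SCREENING

Section 3.1 turns planar point sets into lower bounds. Sections 3.2 and 3.3 treat growth below and above doubling. Section 3.4 treats retained variance estimates.

### 3.1. From Point Sets to Screening Errors

Let $e_1,\ldots,e_K$ be pairwise nonparallel vectors in the plane, and let $\pi_c(p)=\det(e_c,p)$ be the projection along $e_c$. Let $P_1,\ldots,P_K$ be finite nonempty planar sets such that $\pi_c$ is injective on $P_c$. Define
$$B_0\equiv1+\sum_c|P_c|,\qquad N_c\equiv\sum_{c'}|\pi_c(P_{c'})|.$$
We place the target at the origin and a small copy of $P_c$ near each $e_c$. Every point of that copy gives a separate opportunity for a false win. When one of these wins occurs, typically at most $N_c$ competitors are left to be counted.

**THEOREM 3.1.** *If $n_1<n_2\le2n_1-2$ and $B_0\le\max(k,B-k+1)$, then*
$$\underline\Lambda\ \ge\ \frac1M\left(\frac{B_0-1}{\psi(B-1)}+\sum_{c=1}^K\frac{|P_c|}{\psi(N_c)}\right).$$

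The covariance in this construction has rank at most two, but singularity is not essential. The means are distinct, so equality in (1) has probability zero. Adding sufficiently small independent noise therefore changes the error probability arbitrarily little.

### 3.2. Growth Below Doubling

To make this bound large, each $P_c$ must collapse along every direction except its own. Such sets arise in the arithmetic approach to the Kakeya problem [Katz and Tao 1999; Green and Ruzsa 2019]. Here both the number of directions and the amount of collapse must be powers of the total size.

**THEOREM 3.2.** *There is an absolute constant $A>1$ with the following property. For every $d\in\{2,4,8,\ldots\}$ and $K=2^d$, there are pairwise nonparallel vectors $e_1,\ldots,e_K$ and planar sets $P_1,\ldots,P_K$ of a common size $g\ge1$ such that*
$$Kg\le K^A,\qquad|\pi_c(P_c)|=g,\qquad|\pi_c(P_{c'})|\le g/K\quad(c'\ne c).$$

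The proof applies a digit construction of the kind used by Sawyer [1987] in every real embedding of a number field. Fields of bounded root discriminant then turn a constant gain per embedding into a power gain. This use of number fields is familiar from coding theory [Lenstra 1986] and from recent work on sum-product problems [Bloom et al. 2026].

Combining Theorems 3.1 and 3.2 gives the main lower bound.

**THEOREM 3.3.** *There is an absolute constant $\gamma>0$ with the following property. Suppose $n_1<n_2\le2n_1-2$ and $\psi(m)\le C_0m^{1+\gamma}$ for all $m$. Then, for all $B$ above a threshold depending only on $C_0$ and $M$, and for every $k$,*
$$\underline\Lambda>B^\gamma.$$

This covers $\psi(m)=m$ and its multiples by constants or powers of $1+\log m$. The exponent produced by the proof is very small.

There is also a limit to the collapse, because two projections determine a point.

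**THEOREM 3.4.** *Let $k\in\{1,B\}$. For any increasing schedule,*
$$\overline\Lambda\le\sum_{i=1}^{B-1}\frac1{\psi(\lceil\sqrt i\,\rceil)}.$$
*In particular, $\overline\Lambda\le2\sqrt B$ when $\psi(m)=m$, and $\overline\Lambda\le1$ when $\psi(m)=m(m+1)(2m-1)$.*

Consider an extreme target and $n_1<n_2\le2n_1-2$. A divisor of order $m^\theta$ then keeps the inflation bounded in $B$ if $\theta>2$, and fails to do so if $\theta\le1+\gamma$.

### 3.3. Growth by Doubling

Suppose $n_\ell\ge2n_{\ell-1}$, so that $\tau_{\ell-1}/\tau_\ell^2\to\infty$. Any pair separated at an earlier iteration with the help of a small variance would then typically be separated at iteration $\ell$ without it. This removes the power inflation. Let $H_k=\sum_{i=1}^k1/i$.

**THEOREM 3.5.** *Let $\psi(m)=m$ and $n_\ell\ge2n_{\ell-1}$ for $\ell=2,\ldots,M$. Then $\overline\Lambda\le1$ for $k\in\{1,B\}$, and*
$$\overline\Lambda\le H_k+H_{B-k+1}\qquad\text{for }1<k<B.$$

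The harmonic terms account for a second risk, which is specific to two-sided screening. A sample other than the target can be discarded on the wrong side, and later iterations then search for the wrong rank.

### 3.4. Retaining the First Variance Estimates

Many selection procedures estimate variances only once [Kim and Nelson 2001]. Suppose iteration 2 uses the means of $n_2\ge n_1$ replications, but keeps the $S_{ij}$ and the $\nu_1$ degrees of freedom of iteration 1. Each fixed comparison is still an exact $t$ test. When $n_2=n_1$, this variant simply repeats the screen on the same data.

**THEOREM 3.6.** *For this variant with $\psi(m)=m$, every fixed $\alpha\in(0,1)$ and any ranks $k=k(B)$,*
$$\liminf_{B\to\infty}\mathrm{Err}(\alpha)\ \ge\ \frac12+\frac1\pi\arcsin\sqrt{n_1/n_2}.$$
*In particular, $\mathrm{Err}(\alpha)\to1$ when $n_2=n_1$.*

## 4. AN EXAMPLE WITH FOUR SAMPLES

Let $B=k=4$, $M=2$, $\psi(m)=m$ and $n_1<n_2\le2n_1-2$. With $Z$ and $Z'$ independent standard normals, one replication gives
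$$Y_0=0,\qquad Y_1=Z-\delta,\qquad Y_2=Z'-2\delta,\qquad Y_3=Z'+wZ-3\delta,$$
where $\tau_2^{-1}\ll w$ and $\tau_1w^2\ll\delta\ll1$. The target is sample 0.

Usually all four samples survive iteration 1. But if sample 1 is going to beat the target at iteration 2, the values of $Z$ are nearly constant across replications. So are those of $Y_2-Y_3=\delta-wZ$, and sample 3 has typically been discarded already. Table I lists the errors, which are asymptotically disjoint.

Table I. First-order error probabilities, with $a=\alpha/2$.

| Sample beating the target | Iteration | Competitors counted | Probability |
|---|---|---|---|
| 1, 2 or 3 | 1 | 3 | $a$ |
| 1 | 2 | 2 | $a/2$ |
| 2 or 3 | 2 | 3 | $2a/3$ |

The total is $13\alpha/12$. This is Theorem 3.1 with $e_1=(1,0)$, $e_2=(0,1)$, $P_1=\{0\}$ and $P_2=\{0,e_1\}$.

Yi and Xie search over $n_1\in\{10,20,\ldots,50\}$ and $R\in\{1.1,1.2,\ldots,2\}$. For $M\ge2$, Theorem 3.3 applies to 44 of these 50 pairs, and Theorem 3.5 applies to the five with $R=2$. The remaining pair, $(10,1.9)$, has $n_2=2n_1-1$.

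Their single-iteration theorem is unaffected. The coverage proof for their final interval uses the sequential guarantee and therefore has a gap. We do not claim that the interval itself undercovers.

## 5. CONCLUSIONS

Recounting the survivors while keeping their data does not preserve the level of a paired $t$ screen under CRN. At small levels, the damage depends on the growth of the sample size. It is at least a power of $B$ when $n_1<n_2\le2n_1-2$, and at most logarithmic under doubling. With retained variance estimates, the guarantee fails at every level for large $B$.

We have not determined the exact power, the behavior at $n_2=2n_1-1$, or whether the logarithm for interior ranks is necessary. The worst-case error at conventional levels, when variances are updated, also remains open.

## APPENDIX

We regard all $n_M$ replications of all samples as defined, whether or not the screen runs them. The first lemma describes the data given a false win.

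**LEMMA A.1.** *Let $e$ be a unit vector, $t\ge1$ and $E=\{\bar z_\ell(e)>t\,s_\ell(e)\}$. For $v\ne0$, let $v^\perp$ be its component orthogonal to $e$. There is a constant $C$, depending only on $n_M$, such that for every iteration $r$ and every $\varepsilon>0$:*

(i) $\mathrm E[\bar z_r(v)^2+s_r(v)^2\mid E]\le C|v|^2$;

(ii) $\Pr\big(s_r(v)\le\varepsilon(|v^\perp|+|v|/t)\mid E\big)\le C\varepsilon$;

(iii) $\Pr\big(\bar z_\ell(e)-t\,s_\ell(e)\le\varepsilon\mid E\big)\le C\varepsilon$.

PROOF. Put $\zeta(v)=(\langle v,Z_h\rangle)_{h\le n_M}$ and $v=\lambda e+v^\perp$. The event $E$ depends only on the direction of $\zeta(e)$, so it is independent of $|\zeta(e)|$. Also, $\zeta(v^\perp)$ is independent of $\zeta(e)$. Hence $\mathrm E[|\zeta(v)|^2\mid E]=n_M|v|^2$, which gives (i).

Let $\eta(v)=\langle v,Z_1-Z_2\rangle/\sqrt2$, so that $s_r(v)\ge|\eta(v)|/n_M$. By the Helmert decomposition, $n_\ell\nu_\ell s_\ell(e)^2=\eta(e)^2+\chi^2_{\nu_\ell-1}$, where the two terms and $\bar z_\ell(e)$ are independent. Therefore
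$$\Pr(E\mid\eta(e))\le Ct^{1-\nu_\ell},\qquad\Pr(E)\ge t^{-\nu_\ell}/C.$$
So, after enlarging $C$, the density of $\eta(e)$ given $E$ is at most $Ct$. The conditional density of $\eta(v)=\lambda\eta(e)+\eta(v^\perp)$ is then at most $\min(Ct/|\lambda|,\,1/|v^\perp|)$. This gives (ii).

Finally, shifting the normal variable $\bar z_\ell(e)$ gives
$$\Pr\big(\bar z_\ell(e)-\varepsilon>t\,s_\ell(e)\big)=\mathrm E\big[\mathbf 1_E\exp\big(-n_\ell\varepsilon\bar z_\ell(e)-n_\ell\varepsilon^2/2\big)\big].$$
Now (iii) follows from $e^{-u}\ge1-u$ and (i). □

The *one-sided screen* on $B_0$ samples discards every sample that is beaten by another survivor. It uses $t_1(B-1)$ at iteration 1 and recounts at iteration 2.

**LEMMA A.2.** *Let $B_0\le\max(k,B-k+1)$. For any configuration of $B_0$ samples, $\mathrm{Err}(\alpha)$ is at least the probability that two iterations of the one-sided screen lose the sample with the largest mean. This also holds for the variant of Section 3.4.*

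PROOF. By changing signs, assume $B_0\le k$. Add $B-k$ samples with distinct means tending to $+\infty$ and $k-B_0$ samples with distinct means tending to $-\infty$, all with zero variance. With probability tending to one, iteration 1 discards each added sample on the correct side. On the same event, it discards an original sample exactly when another original sample beats it. Then $|I_1^U|=B-k$, so iteration 2 is also one-sided. □

**PROOF. (THEOREM 3.1)** Since $\nu_1<\nu_2<2\nu_1$, we have $\tau_2\ll\tau_1\ll\tau_2^2$ as $a\to0$. Choose $w$ and $\delta$ with
$$\tau_2w\to\infty,\qquad\tau_1w^2/\delta\to0,\qquad\delta\to0.$$
It follows that $\tau_1w\to\infty$ and $w/\delta\to0$.

We apply Lemma A.2. The target has $x_0=0$ and $\mu_0=0$. Number the pairs $(c,p)$ with $p\in P_c$ as $j=1,\ldots,B_0-1$, and set $x_j=e_c+wp$ and $\mu_j=-j\delta$. For $j=(c,p)$, define
$$F_j=\{\bar z_1(x_j)>t_1(B-1)s_1(x_j)\},\qquad E_j=\{\bar z_2(x_j)>t_2(N_c)s_2(x_j)\}.$$
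Their probabilities are $a/\psi(B-1)$ and $a/\psi(N_c)$. It suffices to show that any two of these events intersect with probability $o(a)$, and that each causes the loss of the target with conditional probability tending to one.

*Intersections.* For $l=(c',p')\ne j$, the component of $x_l$ orthogonal to $x_j$ has length at least a constant times $w$. This is clear if $c'\ne c$. If $c'=c$, it follows from injectivity and
$$\det(x_j,x_l)=w\,\pi_c(p'-p)+O(w^2).$$
Given $E_j$ or $F_j$, Lemma A.1 therefore shows that $\tau_rs_r(x_l)\to\infty$ in probability for $r=1,2$, while all sample means are $O_P(1)$. So $E_l$ and $F_l$ have conditional probability $o(1)$.

Given $E_j$, part (ii) with $v=x_j$ also gives $\tau_1s_1(x_j)\to\infty$, because $\tau_1/\tau_2\to\infty$. So $F_j$ has conditional probability $o(1)$.

*Loss of the target.* Given $F_j$, part (iii) and $\delta\to0$ show that $j$ beats the target at iteration 1 with probability tending to one.

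Now condition on $E_j$. Each of the following statements holds with probability tending to one.

First, $j$ survives iteration 1. Indeed, the bounds just used give $\tau_1s_1(x_l-x_j)\to\infty$ for every $l\ne j$, including $l=0$.

Second, at most $N_c$ competitors survive. Since $s_1\le Cs_2$,
$$s_1(e_c)\le Cs_2(x_j)+w\,s_1(p)=O_P(1/\tau_2+w)=O_P(w).$$
Take two samples from the same set $P_{c'}$ with the same value of $\pi_c$. Their vectors differ by a fixed multiple of $we_c$. At iteration 1, the right side of (1) is $O_P(\tau_1w^2)$. The left side, for the sample with the larger mean, is at least $\delta-O_P(w)$. So the other sample is discarded.

Third, by part (iii), $j$ beats the target at iteration 2 at the critical value $t_2(N_c)$. If the target survived iteration 1, the critical value actually used is no larger. In either case the target is lost. □

**PROOF. (THEOREM 3.2)** We use the theorem that some real quadratic field has an infinite Hilbert 2-class field tower [Golod and Shafarevich 1964; Roquette 1967]. The tower is unramified at all places, and its Galois group has open subgroups of every index $2^s$. Hence there is a constant $\Delta>1$ such that, for each $d=2,4,8,\ldots$, some totally real field of degree $d$ has discriminant $\Delta^d$.

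The $d$ real embeddings make its ring of integers $\mathcal O$ a lattice in $\mathbb R^d$ of covolume $\Delta^{d/2}$. Every nonzero $b\in\mathcal O$ satisfies $\prod_i|b_i|\ge1$. In particular,
$$\text{a half-open axis-parallel unit cube contains at most one point of }\mathcal O.\tag{2}$$

Put $X=\lceil2\sqrt\Delta\,\rceil$ and $\varphi=\log2/\log(2X)$. Choose an integer $q>2X$ with $(2X/q)^\varphi\le1/(4\Delta)$, and set $T=q^{4q+2}$. None of these constants depends on $d$.

*A planar set.* Let $\lambda_0=0$ and $\lambda_i=-2+(i-1)/q$ for $1\le i\le4q+1$. For an integer $0\le s<T$ with base-$q$ digits $s_i$, put $f(s)=\sum_i\lambda_is_iq^i$. Define
$$D=\bigcup_{s=0}^{T-1}\,[f(s),f(s)+1)\times[s,s+1),$$
which has area $T$. For $(u,y)\in D$ and real $b$, the number $y-bu$ equals $\sum_i(1-b\lambda_i)s_iq^i$ plus a term in a fixed interval of length $1+|b|$. Let $\mathcal N(b)$ be the number of half-open unit intervals needed to cover these values.

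If $|b|<1/2$, then $|1-b\lambda_i|\le2$. The values lie in an interval of length less than $2T$, so $\mathcal N(b)\le2T$.

If $1/2\le|b|\le X$, choose $i\ge1$ with $|1-b\lambda_i|\le X/q$. There are $T/q^{i+1}$ choices of the digits above position $i$. For each choice, the values lie in an interval of length at most
$$Xq^i+3X(q^i-1)+2X<4Xq^i.$$
Hence $\mathcal N(b)\le2T\cdot(2X/q)$.

*Lattice points.* The lattice $\mathcal O^2\subset(\mathbb R^2)^d$ has covolume $\Delta^d$. By averaging, some translate of $D^d$ contains a set $\mathcal G$ of $g\ge(T/\Delta)^d$ lattice points $(u,y)$. If two of them have the same $y$, their $u$'s differ by less than one in every embedding and so are equal. Thus $y$ is injective on $\mathcal G$, and (2) gives $g\le T^d$.

Let $b\in\mathcal O$ be nonzero with all $|b_i|\le X$. Since $\prod_i|b_i|\ge1$, at least $\varphi d$ of the $|b_i|$ are at least $1/2$. By (2),
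$$|\{y-bu:(u,y)\in\mathcal G\}|\le\prod_{i=1}^d\mathcal N(b_i)\le(2T)^d(2X/q)^{\varphi d}\le\Big(\frac T{2\Delta}\Big)^d\le\frac gK.\tag{3}$$

*Directions.* By averaging again, some translate of $[0,X)^d$ contains $K=2^d$ distinct points $\theta_1,\ldots,\theta_K$ of $\mathcal O$. Regard the field as a subfield of $\mathbb R$ through one embedding, and put
$$e_c=(1,\theta_c),\qquad P_c=\{(u,\,y+\theta_cu):(u,y)\in\mathcal G\}.$$
Then $\pi_c(P_{c'})=\{y-(\theta_c-\theta_{c'})u:(u,y)\in\mathcal G\}$. This set has size $g$ when $c'=c$, and size at most $g/K$ otherwise by (3). Finally, $Kg\le(2T)^d=K^A$ with $A=\log_2(2T)$. □

**PROOF. (THEOREM 3.3)** Set $\gamma=1/(4A)$. Take the largest $K$ allowed in Theorem 3.2 with $K^A\le B/2-1$. The next allowed value is $K^2$, so $K^{2A}>B/2-1$. We have $B_0\le B/2$, $N_c\le2g$ and $g^\gamma\le K^{1/4}$. By Theorem 3.1,
$$\underline\Lambda\ge\frac{Kg}{MC_0(2g)^{1+\gamma}}\ge\frac{K^{3/4}}{4MC_0}\ge\frac{(B/2-1)^{3\gamma/2}}{4MC_0}.$$
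This exceeds $B^\gamma$ for large $B$. □

*Conventions for the upper bounds.* Label the samples so that $\mu_1\le\cdots\le\mu_B$ and the target is $k$. Fix an iteration $\ell$ and a sequence $a\to0$, with an arbitrary configuration for each term. It suffices to prove each asymptotic bound along some subsequence of any such sequence, so we pass to subsequences freely. In particular, each $x_j-x_h$ is either always zero or never zero.

If $j<h$ and $j$ beats $h$ at iteration $\ell$, then $x_j\ne x_h$ and the event
$$E_{jh}=\{\bar z_\ell(x_j-x_h)>t_\ell(1)s_\ell(x_j-x_h)\}$$
occurs. Its probability is at most $a$. Every error considered below requires one of these events. We may therefore ignore any part of $E_{jh}$ whose conditional probability tends to zero, at a cost of $o(a)$.

**PROOF. (THEOREM 3.4)** By symmetry take $k=B$. Subtracting the target's output, assume $x_B=0$ and $\mu_B=0$. A sample is discarded exactly when a survivor beats it. Iteration 1 loses the target with probability at most $a(B-1)/\psi(B-1)$, which is at most $a$ times the stated sum. Let $\ell\ge2$.

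Call $j$ *active* if $x_j\ne0$ and $|\mu_j|/|x_j|$ stays bounded. For the other $j$ with $x_j\ne0$, we may assume that this ratio tends to infinity. By Lemma A.1(i), they beat the target with probability $o(a)$.

For active $j$, put $e_j=x_j/|x_j|$. Write $j\sim l$ if $\tau_\ell|e_j-e_l|\to0$, along a subsequence where all these quantities have limits in $[0,\infty]$. Let $N_j$ be the least $m\ge1$ for which
$$\Pr\big(B\in I_{\ell-1},\ |I_{\ell-1}|\le m+1\mid E_{jB}\big)$$
has a positive limit. If there is no such $m$, then $j$ contributes $o(a)$ and we set $N_j=\infty$. Up to probability $o(a)$, a loss at iteration $\ell$ requires $\bar z_\ell(e_j)>t_\ell(N_j)s_\ell(e_j)$ for some active $j$ with $N_j<\infty$.

From each class of $\sim$, choose a representative with the smallest $N_j$. By parts (i) and (iii) of Lemma A.1, the event for any member of the class implies the event for its representative, up to probability $o(a)$. The loss probability is therefore at most
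$$a\sum_{\text{representatives with }N_j<\infty}\frac1{\psi(N_j)}+o(a).\tag{4}$$
Let $\mathcal R$ be the set of representatives with $N_j\le m$. We show that $|\mathcal R|\le m^2$.

Fix $j\in\mathcal R$, and write $v^{\perp j}$ for the component of $v$ orthogonal to $e_j$. By Lemma A.1 and the definition of $N_j$, there is a constant $C$ with the following property. Each term of the sequence has an outcome in which $B\in I_{\ell-1}$, $|I_{\ell-1}|\le m+1$, and
$$|\bar z_r(v)|\le C|v|,\qquad s_r(v)\ge\big(|v^{\perp j}|+|v|/\tau_\ell\big)/C$$
for all $r<\ell$ and all differences $v=x_i-x_l$. Along a subsequence, these outcomes have the same pattern of wins.

Suppose that in this pattern $i$ beats an active $l$ at an iteration $r<\ell$. Since $\mu_i\le0$, inequality (1) gives
$$\tau_r\big(|v^{\perp j}|+|v|/\tau_\ell\big)=O(|x_l|+|v|),\qquad v=x_i-x_l.$$
As $\tau_r/\tau_\ell\to\infty$, it follows that
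$$|v|=o(|x_l|),\qquad|v^{\perp j}|=o(|x_l|/\tau_\ell).\tag{5}$$
Also $\mu_i\ge\mu_l-C|v|$. So $i$ is active, and in particular $i\ne B$.

By transitivity, a sample discarded at iteration $r$ is beaten by a member of $I_r$. Following such wins maps every active $l$ to a survivor $\kappa_j(l)\ne B$, and $v=x_{\kappa_j(l)}-x_l$ satisfies (5). The map $\kappa_j$ takes at most $m$ values.

Now choose $j,j'\in\mathcal R$, possibly equal, so that the angle between the lines spanned by $e_j$ and $e_{j'}$ is largest. Suppose $l,l'\in\mathcal R$ have the same image under both $\kappa_j$ and $\kappa_{j'}$. Then $v=x_{l'}-x_l$ satisfies (5) for both $j$ and $j'$. The sine of the angle between lines is a metric, so
$$|v^{\perp l}|\le|v^{\perp j}|+|v|\sin\angle(e_j,e_{j'})\le2|v^{\perp j}|+|v^{\perp j'}|=o(|x_l|/\tau_\ell).$$
Together with $|v|=o(|x_l|)$, this gives $l\sim l'$ and hence $l=l'$. Thus $|\mathcal R|\le m^2$.

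The $i$th smallest $N_j$ in (4) is therefore at least $\lceil\sqrt i\,\rceil$. Summing over iterations proves the bound. The two special cases follow from $\sum_{i<B}i^{-1/2}\le2\sqrt B$ and $\sum_m1/(m(m+1))=1$. □

**PROOF. (THEOREM 3.5)** A *fault* is a move of some $j\le k$ to $I^U$ or of some $h\ge k$ to $I^L$. Losing the target is a fault. We show that the first fault occurs at iteration $\ell$ and is a move to $I^U$ with probability at most $aH_k+o(a)$.

This suffices. By symmetry, moves to $I^L$ contribute at most $aH_{B-k+1}+o(a)$. Moves to $I^U$ are impossible when $k=B$, and moves to $I^L$ are impossible when $k=1$.

Before the first fault, exactly $k-|I^L|$ survivors have index at most $k$. A first fault of the kind considered therefore requires some $j\le k$ to beat some $h>k$, so it lies in one of the events $E_{jh}$.

*A deterministic order.* Write $i\gg l$ if
$$\frac{\mu_i-\mu_l}{\tau_\ell|x_i-x_l|}\to+\infty.$$
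Here $0/0=0$, and we use a subsequence where all these ratios have limits in $[-\infty,\infty]$. The relation is transitive, and $i\gg l$ implies $i>l$.

For $r<\ell$ we have $\nu_\ell>2\nu_r$, so $\tau_r/\tau_\ell^2\to\infty$. Given any $E_{jh}$, Lemma A.1(ii) shows that $\tau_rs_r(v)/(\tau_\ell|v|)\to\infty$ in probability for each nonzero difference $v$. Together with part (i), this lets us assume the following:

(a) if $i$ beats $l$ before iteration $\ell$, then $i\gg l$;

(b) if $i\gg l$, then (1) holds for $(i,l)$ at iteration $\ell$ for every $m\le B-1$.

Call a history of discards through iteration $\ell-1$ *regular* if it has no fault and each discard meets the count in Step (2b) with "beats" replaced by $\gg$. By (a), the actual history before a first fault is regular. Fix a regular history, with surviving sets $J_0,\ldots,J_{\ell-1}$, for which $J=J_{\ell-1}$ is as small as possible. This choice is deterministic.

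Let $m=\max(|J|-1,1)$, and write $i\succ l$ if (1) holds at iteration $\ell$ with this $m$. The relation $\succ$ is transitive. It contains $\gg$ and every actual win at iteration $\ell$.

Let $\mathcal A$ be the set of $j\le k$ for which no $i\le k$ has $i\gg j$. No regular history discards a member of $\mathcal A$. Indeed, a move to $I^U$ would be a fault, and a move to $I^L$ needs more dominating survivors than there are survivors with index above $k$.

*A fault forces many false wins within $J$.* Suppose some sample with index at most $k$ is moved to $I^U$ at iteration $\ell$. Choose $j\in\mathcal A$ equal to that sample or above it in $\gg$. With $I'=I_{\ell-1}$, there is a set $V$ such that
$$\mathcal A\subset I',\qquad V\subset I',\qquad|V|\ge|I'\cap[1,k]|,\qquad j\succ i\ \text{ for all }i\in V.\tag{6}$$

If $V$ contains some $h>k$ outside $J$, then the fixed history moves $h$ to $I^U$ at some iteration $r$. Replace $I'$ by $J_{r-1}$ and $V$ by $\{i\in J_{r-1}:h\gg i\}$. This preserves (6) and strictly decreases $\max V$. After finitely many replacements, every member of $V$ above $k$ lies in $J$.

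Let $\rho=|\mathcal A\cap[j,k]|$. At most $|I'\cap[1,k]|-\rho$ members of $V$ lie in $[1,k]$ but outside $\mathcal A\cap[j,k]$. By (6), $j\succ i$ therefore holds for at least $\rho$ members $i>j$ of $J$.

There are at most $m$ candidates $i$, and each relation $j\succ i$ has probability at most $a/m$. By Markov's inequality, the event for this $j$ has probability at most $a/\rho$. Distinct members of $\mathcal A$ have distinct values $\rho\le k$, so the sum is at most $aH_k$. □

**PROOF. (THEOREM 3.6)** Put $\nu=\nu_1$. Let $\mathcal C$ be the set of numbers $\sum_{i\ge1}c_i4^{-i}$ with $c_i\in\{0,1\}$, so that $\mathcal C+2\mathcal C=[0,1]$. We use two classical facts [Mattila 1995, Chapters 15 and 18]. The four-corner set $\mathcal C\times\mathcal C$ is purely unrectifiable and has finite length. By Besicovitch's projection theorem, almost every orthogonal projection of a compact planar set with these two properties has measure zero.

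Both properties pass to the bi-Lipschitz image
$$\Omega'=\{(1+c)(1,\,c+2c'):c,c'\in\mathcal C\},$$
which meets the ray through $(1,s)$ for every $s\in[0,1]$. Hence $\Omega'\times[-2,2]^{\nu-1}$ meets every ray in some open cone of $\mathbb R^{\nu+1}$. A finite union of rotated copies is a compact set $\Omega$ with three properties:

- it meets every ray from the origin;
- all its points have norm at least one;
- $\Omega+\mathbb Rv$ has measure zero for almost every direction $v$.

We apply Lemma A.2 with $B_0=\lceil B/2\rceil$. The target has $x_0=0$ and $\mu_0=0$. Choose the other $x_j$ in $\Omega$ so that every unit vector is within $O(B^{-1/\nu})$ of one of their directions. Fix $\delta>0$, and draw their means independently and uniformly from $[-\delta,0]$. It suffices to bound the error averaged over these means.

We can write $s_1(x)=|Gx|$, where $G$ is a $\nu\times(\nu+1)$ matrix of i.i.d. centered normal entries, independent of $\bar z_1$ and $\bar z_2$. Its kernel is a uniformly distributed line. So $G\Omega$ is almost surely a compact set of measure zero.

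*Few samples survive.* Let $t=t_1(B-1)$, which has order $B^{1/\nu}$. Fix $\varepsilon>0$ and divide $\mathbb R^\nu$ into cubes of diameter $\varepsilon\delta/t$. Almost surely, only $o(B)$ of them meet $G\Omega$.

Group the competitors by the cube containing $Gx_j$. A survivor either has the largest sample mean in its group, or lies at most $\varepsilon\delta$ below the largest of the others. Given the noise and the other means, the second case has probability at most $\varepsilon$. Hence the expected number of survivors, given the noise, is at most $o(B)+\varepsilon B$.

It follows that $|I_1|/B\to0$ in probability. The critical value at iteration 2 is therefore $o_P(B^{1/\nu})$.

*One survivor beats the target.* Let $v$ be the unit vector in the kernel of $G$ with $\bar z_1(v)>0$. Suppose $\bar z_1(v)>\delta$ and $\bar z_2(v)>\delta$. The constants below may depend on the noise, but not on $B$.

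Some $j$ has $x_j=|x_j|v+O(B^{-1/\nu})$, and its first sample mean is positive for large $B$. By transitivity, some $l\in I_1$ either equals $j$ or beats it. By (1),
$$|Gx_l|\le|Gx_j|+O(1/t)=O(B^{-1/\nu}).$$
The first sample mean of $l$ is also positive. So $l\ne0$ and $x_l=|x_l|v+O(B^{-1/\nu})$.

The second sample mean of $l$ is then at least $\bar z_2(v)-\delta-o(1)$. The threshold for beating the target is $o_P(B^{1/\nu})\,|Gx_l|=o_P(1)$. Thus the target is lost by iteration 2 with probability tending to one.

As $\delta\to0$, the probability that $\bar z_1(v)>\delta$ and $\bar z_2(v)>\delta$ tends to the probability that two centered normals with correlation $\sqrt{n_1/n_2}$ have the same sign. This equals $\frac12+\frac1\pi\arcsin\sqrt{n_1/n_2}$. □
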